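\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problemA}{Problem $\mathcal{A}$}
\newtheorem*{problemB}{Problem $\mathcal{B}$}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\prim}{\partial_x^{-1}}
\numberwithin{equation}{section}

\begin{document}
\title[Weak solutions of a higher order Boussinesq system]{Global weak solutions and a sharp uniqueness threshold for a higher order Boussinesq system with boundary feedback}
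\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear fifth order Boussinesq system of Korteweg--de Vries type on a bounded interval, damped at one or both ends. Under a nondegeneracy condition on the nonlinearity, satisfied by the physical coefficients, every initial state of finite energy gives rise to uncountably many global weak solutions which come to rest in finite time and are classical outside a set of times of Hausdorff dimension zero. Their energy need not be bounded, but their spatial primitive is continuous in time with values in $L^q$ for every finite $q$. Conversely, a weak solution whose primitive is bounded in some H\"older space coincides with the classical solution. In the nondegenerate case the threshold for uniqueness in $L^\infty_tC^s_x$ is therefore $s=-1$, a full derivative above the exponent given by scaling.
\end{abstract}

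\maketitle

\section{Introduction}

\subsection{Presentation of the problem}
Boussinesq systems describe long surface waves of small amplitude travelling in both directions along a channel. By carrying the classical expansion one order further, Olver \cite{Olver} obtained a model with fifth order dispersion. For a suitable choice of its parameters, Capistrano-Filho, Gallego and Pazoto \cite{CGP} wrote it as
\begin{equation}\label{sys}
\begin{cases}
\eta_t+u_x-au_{xxx}+bu_{xxxxx}+a_1(\eta u)_x+a_2(\eta u_{xx})_x=0,\\
u_t+\eta_x-a\eta_{xxx}+b\eta_{xxxxx}+a_1uu_x+a_3(\eta\eta_{xx})_x+a_4u_xu_{xx}=0,
\end{cases}
\end{equation}
and posed it for $x\in(0,L)$ with the feedback boundary conditions
\begin{equation}\label{bc}
\begin{cases}
\eta=\eta_x=u=u_x=0\quad\text{at } x=0 \text{ and } x=L,\\
u_{xx}(0,t)=-\alpha_1\eta_{xx}(0,t),\qquad u_{xx}(L,t)=\alpha_2\eta_{xx}(L,t).
\end{cases}
\end{equation}
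Here $\eta$ is the elevation of the surface and $u$ is a horizontal velocity. Throughout the paper,
\begin{equation}\label{H1}
L,a,b>0,\qquad a_1,\dots,a_4\in\R,\qquad \alpha_1,\alpha_2\ge0,\qquad \alpha_1+\alpha_2>0,
\end{equation}
so that one of the two dampings may be absent. The construction of global solutions also requires
\begin{equation}\label{H2}
a_2\neq0,\qquad a_4\neq2a_3 .
\end{equation}
The physical coefficients satisfy \eqref{H2}. Indeed, by \cite[Appendix]{CGP} they obey $a_3>0$, $2a_2=(\theta^2-1)a_3$ and $a_4=(2-\theta^2)a_3$, with $\theta^2=\frac12-\frac1{2\sqrt5}$.

For the linearized system, the conditions \eqref{bc} dissipate the energy
\[
E(t)=\frac12\int_0^L(\eta^2+u^2)\,dx .
\]
For the full system, $E'(t)$ also contains cubic terms without a sign, such as $\int u_x^3\,dx$, and the energy identity gives no bound on large solutions. Global well-posedness and decay were left open in \cite[Section 5]{CGP} for this reason. We separate these questions into an existence part and a uniqueness part.

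\begin{problemA}
Does every initial state of finite energy give rise to a global solution with $E(t)\to0$ as $t\to\infty$?
\end{problemA}

\begin{problemB}
How much regularity is needed for a solution to be determined by its initial state?
\end{problemB}

We answer both for weak solutions, defined by transposition.

\subsection{Some previous results}
For the third order KdV--KdV system, Pazoto and Rosier \cite{PR} proved global existence and exponential decay for small data under boundary damping. A small data result with delayed feedback was recently obtained in \cite{CCGM}. For \eqref{sys}--\eqref{bc} with $\alpha_1,\alpha_2>0$, the linearized system is shown in \cite{CGP} to be exponentially stable. That paper also states a local existence theorem in a subspace of $H^3$. Since this subspace carries two boundary conditions in addition to \eqref{bc}, we do not use that theorem, and we prove the local theory that we need. Bautista, Capistrano-Filho, Chentouf and Sierra Fonseca \cite{BCCS} treated a related fifth order system with a boundary delay. Their nonlinear result concerns small $H^3$ data on a bounded time interval, and their decay result is linear. None of these works provides global solutions for large data.

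Our construction is a convex integration scheme, a method brought to fluid mechanics by De Lellis and Sz\'ekelyhidi \cite{DS}. For the Navier--Stokes equations, Buckmaster and Vicol \cite{BV} proved that weak solutions are not unique. Solutions with a small set of singular times were built in \cite{BCV}, and Cheskidov and Luo \cite{CL} reached a sharp threshold, which is the one predicted by scaling.

For dispersive equations, Christ \cite{Christ} constructed non-unique periodic solutions of the cubic Schr\"odinger and KdV equations. Further results of this kind are due to Gismondi, Ma, Pathak and Radu \cite{GMPR} for generalized KdV equations and higher order variants, and to Peng \cite{Peng} for the cubic Schr\"odinger equation. In these three works the equation is understood in an extended, or singular, sense. For the solutions below, all the products in the weak formulation are integrable functions.

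\subsection{Main results and comments}
We write $U=(\eta,u)$ and $X_0=[L^2(0,L)]^2$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. The symbols $L^q$, $H^m$, $H^m_0$ and $C^s$ denote Lebesgue, Sobolev and H\"older spaces of scalar or $\R^2$-valued functions on $[0,L]$, and $H^{-m}=(H_0^m)'$. We set $\prim U(x)=\int_0^xU\,dy$. The components of $\prim U$ are the displaced volume and a velocity potential. Let
\[
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad P=\partial_x-a\partial_x^3+b\partial_x^5,
\]
\[
Q(U)=\Big(a_1\eta u+a_2\eta u_{xx},\ \frac{a_1}2u^2+a_3\eta\eta_{xx}+\frac{a_4}2u_x^2\Big).
\]
The problem \eqref{sys}--\eqref{bc} then reads
\begin{equation}\label{abs}
U_t=AU-\partial_xQ(U),\qquad A=-JP,\qquad D(A)=\{U\in H^5: U\text{ satisfies \eqref{bc}}\}.
\end{equation}
By \cite[Proposition 2.1]{CGP} and its proof, $A$ generates a semigroup of contractions $S(t)$ on $X_0$. Its adjoint is $A^*=JP$, and $D(A^*)$ is obtained from $D(A)$ by changing the signs of $\alpha_1$ and $\alpha_2$. On both domains the graph norm is equivalent to the $H^5$ norm.

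Let $B$ be the symmetric bilinear map with $B(U,U)=Q(U)$. We read each product $fg_{xx}$ as $(fg_x)_x-f_xg_x$. Then $B(U,V)\in H^{-1}$ for $U,V\in H^1$, and for $\Xi\in H^2_0$,
\begin{equation}\label{Bweak}
|\langle B(U,V),\Xi_x\rangle|\le C\int_0^L\Big[\big(|U||V|+|U_x||V_x|\big)|\Xi_x|+\big(|U||V_x|+|U_x||V|\big)|\Xi_{xx}|\Big]dx .
\end{equation}

\begin{definition}\label{def}
A \emph{weak solution} on $[0,T]$ with datum $U_0\in X_0$ is a function $U\in L^2(0,T;H^1_0)$ such that, for all $\Xi\in D(A^*)$ and almost all $t$,
\begin{equation}\label{weak}
(U(t),\Xi)=(U_0,\Xi)+\int_0^t\big[(U,A^*\Xi)+\langle Q(U),\Xi_x\rangle\big]\,ds .
\end{equation}
It is \emph{global} if this holds for every $T$. It is \emph{strong} if it belongs to $C([0,T];X_0)\cap L^2(0,T;H^2_0)$. It is \emph{classical} on an open set $\mathcal O$ of times if it belongs to $C(\mathcal O;D(A))\cap C^1(\mathcal O;X_0)$.
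\end{definition}

A weak solution has a representative that is continuous with values in $X_{-5}:=D(A^*)'$, and we always use this one. Each $U_0\in X_0$ has a unique strong solution on a maximal interval $[0,T_{\max})$, and this solution is classical for $t>0$ (Proposition \ref{local}). Our first result answers Problem $\mathcal A$ in the weak class, with no restriction on the size of the datum or on the length of the interval.

\begin{theorem}\label{thmA}
Assume \eqref{H1} and \eqref{H2}. Let $U_0\in X_0$, $0<T_0<T_{\max}$ and $T_1>T_0$. There exist uncountably many global weak solutions $U$ with datum $U_0$ such that:
\begin{enumerate}
\item[(i)] $U$ is the strong solution on $[0,T_0]$, and $U(t)=0$ for $t\ge T_1$;
\item[(ii)] $U$ is classical on $(0,\infty)\setminus K$, where $K\subset[T_0,T_1]$ is a compact set of Hausdorff dimension zero;
\item[(iii)] $\prim U\in C([0,\infty);L^q)$ and $U\in L^p(T_0,T_1;C^s)$ whenever
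\begin{equation}\label{range}
1\le q<\infty,\qquad p\ge1,\qquad s\ge0,\qquad s+1<4/p .
\end{equation}
\end{enumerate}
\end{theorem}

In particular, the equations and the feedback laws hold in the classical sense at every positive time outside $K$. The theorem follows from a stronger fact: every regular path can be approximated by solutions. For a compact interval $I$, set
\[
\XX(I)=L^\infty(I;D(A))\cap W^{1,\infty}(I;X_0).
\]
We call a norm $\NN(W)$ \emph{admissible} if it is a finite sum of norms $\|\prim W\|_{L^\infty(I;L^q)}$ and $\|W\|_{L^p(I;C^s)}$ with exponents as in \eqref{range}.

\begin{theorem}\label{thmH}
Assume \eqref{H1} and \eqref{H2}. Let $V\in\XX(I)$, $\varepsilon>0$, and let $\NN$ be admissible. There is a weak solution $U$ on $I$, equal to $V$ at both endpoints of $I$, with $\NN(U-V)\le\varepsilon$. It is classical outside a compact set of times of Hausdorff dimension zero. Moreover $\prim U\in C(I;L^q)$ and $U\in L^p(I;C^s)$ for all exponents in \eqref{range}.
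\end{theorem}

Thus any two states of $D(A)$ are joined in any time by a weak solution of the closed loop system, without any control. Weak solutions can also start from rest.

The main obstacle in the proof is the strength of the dispersion. A perturbation of frequency $k$ and amplitude $m$ produces a nonlinear flux of size $k^2m^2$ and a linear flux of size $k^4m$, so at the amplitudes of interest the linear part cannot be treated as an error. We use instead narrow wave packets that almost solve the linear system. They cross the interval at the group velocity, in a time of order $k^{-4}$, and this is the origin of the exponent $4$ in \eqref{range}.

A second obstacle is that such packets generate mean fluxes only in a proper cone of $\R^2$, and there is no pressure with which to push an error into that cone. We measure errors by a one-sided functional adapted to the cone. The main error is then placed below a majorant of small mass which travels with the packet.

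Several tools are borrowed. The temporal corrector comes from \cite{BV}, and rapidly moving concentrated profiles appear in \cite{BCV,MS}. The concentration of the error on short time intervals follows \cite{Isett,BCV,CL}.

Our last result answers Problem $\mathcal B$.

\begin{theorem}\label{thmB}
Assume \eqref{H1}. Let $U$ be a weak solution on $[0,T]$ with datum $U_0\in X_0$, and suppose that
\begin{equation}\label{holder}
\prim U\in L^\infty(0,T;C^\gamma)\quad\text{for some }\gamma>0 .
\end{equation}
Then $T<T_{\max}$ and $U$ is the strong solution. In particular, this holds for every weak solution with bounded energy.
\end{theorem}

The proof is a regularized energy estimate in the spirit of \cite{CET}. The regularization is the resolvent of $A$, which respects the feedback conditions, and the estimate is closed by the smoothing effect of the boundary damping.

Condition \eqref{holder} says that $U$ is bounded in a H\"older--Zygmund space $C^s$ with $s>-1$. By Sobolev embedding, the solutions of Theorem \ref{thmA} are bounded in $C^s$ for every $s<-1$. Hence, under \eqref{H1} and \eqref{H2},
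\begin{center}
\emph{weak solutions are unique in $L^\infty_tC^s_x$ if $s>-1$, and are not unique if $s<-1$.}
\end{center}
Scaling does not predict this exponent. The terms of highest order in \eqref{sys} are invariant under $U\mapsto\lambda^2U(\lambda x,\lambda^5t)$, for which $L^\infty_tC_x^{-2}$, $L^\infty_tH_x^{-3/2}$ and $L_t^{5/2}L_x^\infty$ are critical. Uniqueness fails in $C_tH_x^{-1}\cap L^p_tL_x^\infty$ for all $p<4$, well inside the subcritical range.

Theorem \ref{thmB} also shows the limits of Theorem \ref{thmA}. A weak solution that departs from the strong one, or outlives it, has unbounded energy. We make no claim that strong solutions with large data are global.

Section \ref{S2} contains the theory of strong solutions. Theorems \ref{thmH} and \ref{thmA} are proved in Section \ref{S3}, and Theorem \ref{thmB} in Section \ref{S4}. Section \ref{S5} lists some open problems.

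\section{Well-posedness: Strong solutions}\label{S2}

The change $(x,u)\mapsto(L-x,-u)$ preserves \eqref{sys} and exchanges $\alpha_1$ and $\alpha_2$. We therefore assume from now on that $\alpha_2>0$. For a compact interval $I$ we set
\[
Y(I)=C(I;X_0)\cap L^2(I;H^2_0).
\]
The inequalities $\|U\|_{L^\infty}\le C\|U\|^{3/4}\|U\|_{H^2}^{1/4}$, $\|U_x\|\le C\|U\|^{1/2}\|U\|_{H^2}^{1/2}$ and $\|U_x\|_{L^\infty}\le C\|U\|^{1/4}\|U\|_{H^2}^{3/4}$ give, with $C$ independent of $I$,
\begin{equation}\label{emb}
\|U\|_{L^8(I;L^\infty)}+\|U_x\|_{L^4(I;X_0)}+\|U_x\|_{L^{8/3}(I;L^\infty)}\le C\|U\|_{Y(I)} .
\end{equation}

\subsection{The linear system}
We first combine the two multipliers of \cite{CGP} into one Lyapunov function, as is done for a delayed system in \cite{BCCS}.

\begin{lemma}\label{lyap}
There are $\varepsilon_0,c_0>0$ such that the matrix $M(x)=\Id-\varepsilon_0xJ$ satisfies $\frac12\Id\le M\le\frac32\Id$ on $[0,L]$ and
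\[
(AU,MU)\le-c_0\|U\|_{H^2}^2\qquad\text{for all }U\in D(A).
\]
\end{lemma}

\begin{proof}
Integration by parts gives
\begin{align*}
(AU,U)&=-b\alpha_1\eta_{xx}(0)^2-b\alpha_2\eta_{xx}(L)^2,\\
(AU,xJU)&=\frac12\|U\|^2+\frac{3a}2\|U_x\|^2+\frac{5b}2\|U_{xx}\|^2-\frac{bL}2(1+\alpha_2^2)\eta_{xx}(L)^2 .
\end{align*}
It suffices to take $\varepsilon_0L\le\min\{1/2,\,2\alpha_2/(1+\alpha_2^2)\}$.
\end{proof}

\begin{lemma}\label{linear}
Let $I=[0,T]$, $U_0\in X_0$, $f\in L^1(I;X_0)$ and $F\in L^2(I;L^1)$. The problem $U_t=AU+f+\partial_xF$, $U(0)=U_0$, understood by transposition as in \eqref{weak}, has a unique solution in $L^2(I;X_0)$. This solution belongs to $Y(I)$ and, with $C$ independent of $T$,
\begin{equation}\label{lin}
\|U\|_{Y(I)}\le C\big(\|U_0\|+\|f\|_{L^1(I;X_0)}+T^{1/8}\|F\|_{L^2(I;L^1)}\big).
\end{equation}
\end{lemma}

\begin{proof}
If $U_0\in D(A)$ and $f,F$ are smooth with compact support, the semigroup solution is classical, and Lemma \ref{lyap} gives
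\begin{equation}\label{energy}
\frac12\frac d{dt}(U,MU)+c_0\|U\|_{H^2}^2\le(f,MU)-(F,(MU)_x).
\end{equation}
By \eqref{emb} and H\"older's inequality, $\|(MU)_x\|_{L^2(I;L^\infty)}\le CT^{1/8}\|U\|_{Y(I)}$. This proves \eqref{lin} for such data, and existence and \eqref{lin} follow in general by density. If $U$ solves the problem with zero data, then $V=(\Id-A)^{-1}U$ belongs to $H^1(I;X_0)\cap L^2(I;D(A))$ and satisfies $V_t=AV$, $V(0)=0$. Since $A$ is dissipative, $V=0$.
\end{proof}

\subsection{The nonlinear system}

\begin{proposition}\label{local}
Assume \eqref{H1}.
\begin{enumerate}
\item[(i)] Each $U_0\in X_0$ has a unique maximal strong solution $U$, defined on $[0,T_{\max})$. If $T_{\max}<\infty$, then $\|U(t)\|\to\infty$ as $t\to T_{\max}$.
\item[(ii)] This solution is classical on $(0,T_{\max})$.
\item[(iii)] For each $N$ there are $T_N,C_N>0$ such that $T_{\max}>T_N$ and $\|U\|_{\XX([0,T_N])}\le C_N$ whenever $U_0\in D(A)$ and $\|U_0\|_{H^5}\le N$.
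\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{emb} and the Cauchy--Schwarz inequality,
\begin{equation}\label{bil}
\|B(U,V)\|_{L^2(I;L^1)}\le C\|U\|_{Y(I)}\|V\|_{Y(I)} .
\end{equation}
Because of the factor $T^{1/8}$ in \eqref{lin}, the contraction principle gives a solution in $Y([0,T])$, with norm at most $C\|U_0\|$, for a time $T$ that depends only on a bound for $\|U_0\|$.

The same two estimates give a stability property. Let $U,V\in Y(I)$ have norms at most $N$. Suppose that $U$ solves \eqref{abs}, and that $V$ solves \eqref{abs} with an additional source $f$. Since $Q(U)-Q(V)=B(U+V,U-V)$, we have, if $|I|$ is small in terms of $N$,
\begin{equation}\label{stab}
\|U-V\|_{Y(I)}\le C\big(\|(U-V)(\min I)\|+\|f\|_{L^1(I;X_0)}\big).
\end{equation}
Assertion (i) follows.

For (ii) and (iii) it suffices to work on an interval $[0,2T]$ on which \eqref{stab} applies. For $0<h\le T$ and $0\le t\le T$, put $D(t)=U(t+h)-U(t)$. The equation gives $U_t\in L^2(0,2T;H^{-3})$, so that $\|D\|_{L^2(0,T;H^{-3})}\le Ch$. We apply \eqref{stab}, then the interpolation inequality $\|D\|\le C\|D\|_{H^2}^{3/5}\|D\|_{H^{-3}}^{2/5}$, and then \eqref{stab} again:
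\[
\|D(t)\|\le Ct^{-1/2}\|D\|_{L^2(t/2,t;X_0)}\le Ct^{-1/2}h^{2/5}\|D(t/2)\|^{3/5}.
\]
The finite number $m=\sup_{t\le T}t^{5/4}\|D(t)\|$ thus satisfies $m\le Ch^{2/5}m^{3/5}$, that is, $m\le Ch$. By \eqref{stab},
\begin{equation}\label{diffq}
\|D\|_{Y([t_0,T])}\le C(t_0)\,h\qquad\text{for }0<t_0<T .
\end{equation}
If $U_0\in D(A)$, we apply \eqref{stab} on $[0,h]$ to the constant path $V=U_0$ and find $\|D(0)\|\le Ch$. In that case \eqref{diffq} also holds for $t_0=0$, with a constant that depends only on a bound for $\|U_0\|_{H^5}$.

By \eqref{diffq}, $U_t\in L^\infty(t_0,T;X_0)\cap L^2(t_0,T;H^2_0)$. This function solves the linear problem with $F=-2B(U,U_t)\in L^2(t_0,T;L^1)$, so it is continuous in $X_0$ by Lemma \ref{linear}. Also $U$ is continuous in $H^2_0$, so $Q(U)$ is continuous in $X_0$. The identity $JPU=-U_t-\partial_xQ(U)$ shows that $U$ is continuous in $H^4$, and hence that $\partial_xQ(U)$ is continuous in $X_0$. Finally, $(U,A^*\Xi)=(U_t+\partial_xQ(U),\Xi)$ for all $\Xi\in D(A^*)$, so $U$ is continuous in $D(A)$. Each of these steps comes with the corresponding bound, which proves (ii) and (iii).
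\end{proof}

\section{Global weak solutions}\label{S3}

In this section we assume \eqref{H2}. It means precisely that the vectors
\[
e_\pm=\Big(\mp a_2,\ \frac{a_4}2-a_3\Big)
\]
form a basis of $\R^2$. They will appear as the mean fluxes of short waves moving to the right and to the left.

\subsection{The defect of an approximate solution}
For a continuous scalar function $r$ on $[0,L]$, let
\[
d(r)=\int_0^L\big(r-\min r\big)\,dx .
\]
The functional $d$ is subadditive, positively homogeneous, and unchanged when a constant is added to $r$. It satisfies
\begin{equation}\label{dprop}
0\le d(r)\le2L\|r\|_{L^\infty},\qquad\text{and}\qquad d(r)\le\int_0^Lr\,dx\quad\text{if }r\ge0 .
\end{equation}
For $f\in X_0$, write $-\prim f=r_+e_++r_-e_-$ and set $d_\pm(f)=d(r_\pm)$. For $\Xi\in H^2_0$ we have $(f,\Xi)=\sum_\pm\int_0^L(r_\pm-\min r_\pm)\,e_\pm\cdot\Xi_x\,dx$. Therefore
\begin{equation}\label{dcomp}
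C^{-1}\|f\|_{H^{-2}}\le d_+(f)+d_-(f)\le C\|f\| .
\end{equation}
The \emph{residual} and the \emph{defects} of a path $U\in\XX(I)$ are
\[
\EE(U)=U_t+JPU+\partial_xQ(U)\in L^\infty(I;X_0),\qquad \DD_\pm(U)=\int_Id_\pm(\EE(U))\,dt ,
\]
and we put $\DD=\DD_++\DD_-$. Thus $U$ is a solution if and only if $\DD(U)=0$.

\subsection{Removing the defect with wave packets}
The next lemma is the core of the construction.

\begin{lemma}\label{wave}
Let $U\in\XX(I)$, $\sigma\in\{+1,-1\}$, $\varepsilon>0$, and let $\NN$ be admissible. There is a smooth function $W$, compactly supported in the interior $\Omega$ of $[0,L]\times I$, such that
\begin{gather}
\DD_\sigma(U+W)\le\varepsilon,\qquad \DD_{-\sigma}(U+W)\le\DD_{-\sigma}(U)+\varepsilon,\label{w1}\\
\|W_x\|^2_{L^2(I;X_0)}\le4\DD_\sigma(U)+\varepsilon,\qquad \NN(W)\le\varepsilon .\label{w2}
\end{gather}
\end{lemma}

\begin{proof}
We use small parameters $\delta,\lambda,h\in(0,1)$ and a large frequency $k$, to be fixed in this order. Constants $C$ are independent of all four, and constants $C_\delta$ are independent of $\lambda,h,k$. The notation $O(k^n)$ refers to a bound, uniform in $(x,t)$, whose constant may depend on everything except $k$.

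\medskip\noindent\textbf{Step 1: \emph{The amplitude.}}
Write $R=-\prim\EE(U)=r_+e_++r_-e_-$. The function $r_\sigma-\min_xr_\sigma$ is nonnegative and belongs to $L^1(I;C^0)$. In this space it lies within distance $\delta$ of a smooth positive function $\tilde r$. Let $\rho$ be the product of $\sqrt{\tilde r}$ and a cutoff in $C_c^\infty(\Omega;[0,1])$, chosen so that $\iint(\tilde r-\rho^2)\le\delta$. By \eqref{dprop},
\begin{equation}\label{amp}
\int_Id(r_\sigma-\rho^2)\,dt\le C\delta,\qquad\iint_\Omega\rho^2\le\DD_\sigma(U)+C\delta .
\end{equation}
Fix also $\chi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on the support of $\rho$.

\medskip\noindent\textbf{Step 2: \emph{The train of packets.}}
Let $\omega(k)=k+ak^3+bk^5$, so that $Pe^{ikx}=i\omega(k)e^{ikx}$. Set
\[
v=(1,\sigma),\qquad\vartheta=kx-\sigma\omega(k)t,\qquad c=\sigma\omega'(k),\qquad\kappa=k^{-2}\sqrt{2|c|/\lambda}.
\]
Then $Jv=\sigma v$, $|c|\sim5bk^4$ and $\kappa\le C\lambda^{-1/2}$. Fix $\psi\in C_c^\infty(-1,1)$ with $\int\psi^2=1$, and $\zeta\in C_c^\infty((-2,2);[0,1])$ equal to $1$ on $[-1,1]$. Put $z=\int\zeta\le4$ and
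\[
g=\sum_{j\in\mathbb Z}\psi\Big(\frac{x-c(t-jh)}{\lambda h}\Big),\qquad G=\frac{|c|}\lambda g^2,\qquad \widetilde G=\frac{|c|}\lambda\sum_{j\in\mathbb Z}\zeta\Big(\frac{x-c(t-jh)}{\lambda h}\Big).
\]
For large $k$, at most one index $j$ contributes on $[0,L]$ at any given time. None contributes unless $t$ belongs to
\[
\TT=\big\{t\in I:\operatorname{dist}(t,h\mathbb Z)\le(L+2)/|c|\big\},\qquad|\TT|=O(k^{-4}).
\]
The functions $G$ and $\widetilde G$ are nonnegative $h$-periodic functions of $t-x/c$, with mean values $1$ and $z$. Hence
\[
\Theta(x,t)=\int_0^{t-x/c}\big(G(0,t')-1\big)dt',\qquad\widetilde\Theta(x,t)=\int_0^{t-x/c}\big(\widetilde G(0,t')-z\big)dt'
\]
satisfy
\begin{equation}\label{Theta}
\Theta_t=-c\,\Theta_x=G-1,\qquad\widetilde\Theta_t=-c\,\widetilde\Theta_x=\widetilde G-z,\qquad|\Theta|+|\widetilde\Theta|\le5h .
\end{equation}

The matrix $\omega(2k)J-2\sigma\omega(k)\Id$ is symmetric, and the moduli of its eigenvalues are equivalent to $30bk^5$ and $34bk^5$. We may therefore define
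\[
f_\sigma=\Big(-\sigma a_2,\ -a_3-\frac{a_4}2\Big),\qquad n_k=-\big(\omega(2k)J-2\sigma\omega(k)\Id\big)^{-1}f_\sigma=O(k^{-5}).
\]
With $e=e_++e_-$, the perturbation is $W=\phi_x$, where $\phi=\phi_1+\phi_2+\phi_3\in C_c^\infty(\Omega)$ and
\[
\phi_1=\kappa\rho g\sin\vartheta\;v,\qquad\phi_2=\rho^2G\sin2\vartheta\;n_k,\qquad\phi_3=-\rho^2\Theta\,e_\sigma-\delta\chi\widetilde\Theta\,e .
\]
All $x$-derivatives of $g$, $G/c$ and $\widetilde G/c$ are $O(1)$. Using \eqref{Theta}, we obtain for $0\le j\le5$ and large $k$
\begin{equation}\label{sizes}
\begin{aligned}
&\partial_x^j\phi_1=O(k^j),\quad\partial_x^j\phi_2=O(k^{j-1}),\quad\partial_x^j\phi_3=O(1)&&\text{if }t\in\TT,\\
&\phi_1=\phi_2=0,\quad|\partial_x^j\phi_3|\le C_\delta h&&\text{if }t\notin\TT .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3: \emph{The new residual.}}
Since $\phi$ vanishes near $x=0$,
\begin{equation}\label{Rnew}
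R':=-\prim\EE(U+W)=R-(\partial_t+JP)\phi-2B(U,W)-Q(W).
\end{equation}
We write $X\approx X'$ if $|X-X'|\le C_\delta h+O(k^3)\mathbf 1_\TT(t)$. Since $|\TT|=O(k^{-4})$, this implies
\begin{equation}\label{negl}
\|X-X'\|_{L^1(I;L^\infty)}\le C_\delta h+O(k^{-1}).
\end{equation}

We begin with the nonlinear terms. As $U\in L^\infty(I;C^2)$, the bounds \eqref{sizes} give $2B(U,W)+Q(W)\approx Q(\partial_x\phi_1)$. In $Q(\partial_x\phi_1)$, every term is $O(k^3)$ unless it contains four derivatives of $\phi_1$ and all of them fall on the phase. Since $k^4\kappa^2g^2=2G$,
\begin{equation}\label{c1}
\begin{aligned}
2B(U,W)+Q(W)&\approx2\rho^2G\Big(-\sigma a_2\cos^2\vartheta,\ -a_3\cos^2\vartheta+\frac{a_4}2\sin^2\vartheta\Big)\\
&=\rho^2G\,e_\sigma+\rho^2G\cos2\vartheta\,f_\sigma .
\end{aligned}
\end{equation}

We turn to the linear terms. If the $x$-derivatives of a function $\beta$ up to order five are $O(1)$, Taylor's formula for the polynomial $\omega$ gives
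\[
(\partial_t+\sigma P)(\beta e^{i\vartheta})=\big(\beta_t+c\beta_x+O(k^3)\big)e^{i\vartheta}.
\]
We take $\beta=\rho g$ and use $g_t+cg_x=0$ to get
\begin{equation}\label{c2}
(\partial_t+JP)\phi_1\approx H:=\kappa c\rho_xg\sin\vartheta\;v .
\end{equation}
The amplitude $\rho^2Gn_k$ and its $x$-derivatives are $O(k^{-1})$, and its time derivative is $O(k^3)$. By the choice of $n_k$,
\begin{equation}\label{c3}
(\partial_t+JP)\phi_2\approx\rho^2G\cos2\vartheta\,\big(\omega(2k)J-2\sigma\omega(k)\Id\big)n_k=-\rho^2G\cos2\vartheta\,f_\sigma .
\end{equation}
Finally, by \eqref{Theta} and \eqref{sizes},
\begin{equation}\label{c4}
(\partial_t+JP)\phi_3\approx-\rho^2(G-1)e_\sigma-\delta\chi(\widetilde G-z)e .
\end{equation}
Inserting \eqref{c1}--\eqref{c4} into \eqref{Rnew}, we find
\begin{equation}\label{Rfinal}
R'\approx(R-\rho^2e_\sigma)+(\delta\chi\widetilde Ge-H)-\delta z\chi e .
\end{equation}

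\medskip\noindent\textbf{Step 4: \emph{The travelling majorant.}}
The term $H$ is not small in $L^1(I;L^\infty)$, and it changes sign. However, its coordinates $H_\pm$ in the basis $e_\pm$ satisfy
\[
|H_\pm|\le C\lambda^{-1/2}|c|\,|\rho_x|\,|g|\le C_\delta\lambda^{1/2}\chi\widetilde G .
\]
We choose $\lambda$ so small that $C_\delta\lambda^{1/2}\le\delta$. Both coordinates of $\delta\chi\widetilde Ge-H$ then lie between $0$ and $2\delta\widetilde G$, so the second inequality of \eqref{dprop} applies to them. By periodicity, $\iint_\Omega\widetilde G\le4L(|I|+1)$. Together with \eqref{amp}, \eqref{negl}, \eqref{Rfinal} and the subadditivity of $d$, this gives
\begin{equation}\label{f1}
\max\big\{\DD_\sigma(U+W),\ \DD_{-\sigma}(U+W)-\DD_{-\sigma}(U)\big\}\le C\delta+C_\delta h+O(k^{-1}).
\end{equation}

\medskip\noindent\textbf{Step 5: \emph{The size of the perturbation.}}
By \eqref{sizes},
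\[
\big|W_x+k^2\kappa\rho g\sin\vartheta\,v\big|\le C_\delta h+O(k)\mathbf 1_\TT .
\]
Moreover $|k^2\kappa\rho gv|^2=4\rho^2G$, and $\iint\rho^2G=\iint\rho^2-\iint(\rho^2)_t\Theta$ by \eqref{Theta}. Hence
\begin{equation}\label{f2}
\|W_x\|_{L^2(I;X_0)}\le2\big(\DD_\sigma(U)+C\delta+C_\delta h\big)^{1/2}+C_\delta h+O(k^{-1}).
\end{equation}
Let $p,q,s$ satisfy \eqref{range}, so that $s<3$. Interpolation in \eqref{sizes} gives $\|W(t)\|_{C^s}\le C_\delta h+O(k^{1+s})\mathbf 1_\TT$. Thus
\begin{equation}\label{f3}
\|W\|_{L^p(I;C^s)}\le C_\delta h+O(k^{1+s-4/p}),
\end{equation}
where the exponent of $k$ is negative. At each time, $\phi_1$ is supported in an interval of length $2\lambda h$, and $|\phi_3|\le C_\delta h$ everywhere. Since $\prim W=\phi$,
\begin{equation}\label{f4}
\|\prim W\|_{L^\infty(I;L^q)}\le C_\delta\lambda^{-1/2}(\lambda h)^{1/q}+C_\delta h+O(k^{-1}).
\end{equation}
We now take $\delta$ small, $\lambda$ as in Step 4, then $h$ small, and finally $k$ large. Then \eqref{f1}--\eqref{f4} give \eqref{w1} and \eqref{w2}.
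\end{proof}

\subsection{Concentrating the defect in time}

\begin{lemma}\label{glue}
Let $U\in\XX(I)$ and $\varepsilon>0$. There are a path $\widetilde U\in\XX(I)$, equal to $U$ at the endpoints of $I$, and finitely many disjoint closed intervals $I_j\subset I$, such that $\EE(\widetilde U)=0$ outside $\bigcup_jI_j$ and
\[
\sum_j|I_j|^\varepsilon\le\varepsilon,\qquad\|\widetilde U-U\|_{L^\infty(I;H^4)}\le\varepsilon,\qquad\DD(\widetilde U)\le\DD(U)+\varepsilon .
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $U$ and $I$. Put $f=\EE(U)$, and divide $I$ into intervals $[t_j,t_{j+1}]$ of equal small length $h$. By weak continuity, $U(t)$ lies in a fixed ball of $D(A)$ for every $t$. By Proposition \ref{local}(iii), the strong solution $U_j$ with $U_j(t_j)=U(t_j)$ exists on $[t_j,t_{j+1}]$, and $D_j=U_j-U$ is bounded in $\XX([t_j,t_{j+1}])$, uniformly in $j$ and $h$. By \eqref{stab} and interpolation,
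\begin{equation}\label{Dj}
\|D_j\|_{Y([t_j,t_{j+1}])}\le Ch,\qquad\sup_t\|D_j(t)\|_{H^4}\le Ch^{1/5}.
\end{equation}
The function $D_j$ solves $\partial_tD_j=AD_j-f-\partial_xB(U_j+U,D_j)$, with $D_j(t_j)=0$. By \eqref{lin}, \eqref{bil} and \eqref{Dj}, the last term contributes at most $Ch^{9/8}$ to $D_j$ in $X_0$. Therefore
\[
D_j(t_{j+1})=-\int_{t_j}^{t_{j+1}}f\,dt+Z_j,
\]
where
\[
\sum_j\|Z_j\|\le Ch^{1/8}+\int_I\sup_{0\le t'\le h}\|(S(t')-\Id)f(t)\|\,dt .
\]
The right-hand side tends to zero with $h$, by dominated convergence.

Let $0<\tau<h$ and $I_j=[t_{j+1}-\tau,t_{j+1}]$. Let $\chi_j$ equal $1$ on $[t_j,t_{j+1}-\tau]$ and decrease linearly to $0$ on $I_j$. We define $\widetilde U=U+\chi_jD_j$ on $[t_j,t_{j+1}]$. This path equals $U$ at every $t_j$, it belongs to $\XX(I)$, and it solves the system outside $\bigcup_jI_j$.

On $I_j$, the difference $\EE(\widetilde U)-\chi_j'D_j$ is bounded in $X_0$, uniformly in $j,h,\tau$. Also $\|D_j(t)-D_j(t_{j+1})\|\le C\tau$ there. Hence
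\[
\Big\|\EE(\widetilde U)-\frac1\tau\int_{t_j}^{t_{j+1}}f\,dt\Big\|\le\frac{\|Z_j\|}\tau+C\qquad\text{on }I_j .
\]
The functionals $d_\pm$ are sublinear and continuous on $X_0$, so Jensen's inequality and \eqref{dcomp} yield
\[
\DD(\widetilde U)\le\DD(U)+C\sum_j\|Z_j\|+C\tau/h .
\]
Since $\sum_j|I_j|^\varepsilon=|I|\tau^\varepsilon/h$, it remains to take first $h$ and then $\tau$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thmH}}
Using rational exponents, choose admissible norms $\NN=\NN_0\le\NN_1\le\cdots$ such that every admissible norm is bounded by a multiple of some $\NN_n$. Start from $U^0=V$ and $K_0=I$. We construct paths $U^n\in\XX(I)$ and decreasing sets $K_n$, each a finite union of disjoint closed intervals $I_{n,j}$, with the following properties:
\begin{enumerate}
\item[(a)] $\EE(U^n)=0$ outside $K_n$, and $U^{n+1}=U^n$ outside the interior of $K_n$;
\item[(b)] $\sum_j|I_{n+1,j}|^{1/(n+1)}\le2^{-n}$ and $\DD(U^{n+1})\le4^{-n}$;
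\item[(c)] $\NN_n(U^{n+1}-U^n)\le2^{-n-1}\varepsilon$;
\item[(d)] $\|U_x^{n+1}-U_x^n\|_{L^2(I;X_0)}\le4\DD(U^n)^{1/2}+2^{-n}$.
\end{enumerate}
Given $U^n$ and $K_n$, we apply on each $I_{n,j}$ first Lemma \ref{wave} with $\sigma=1$, then Lemma \ref{wave} with $\sigma=-1$, and then Lemma \ref{glue}. None of these operations changes the values at the endpoints of $I_{n,j}$, so the result is a path $U^{n+1}\in\XX(I)$. We let $K_{n+1}$ be the union of the intervals given by Lemma \ref{glue}. The norm of $L^\infty(I;H^4)$ controls those in (c) and (d). Hence (a)--(d) hold if the tolerances in the lemmas are small enough.

By (b) and (d), $U^n$ converges in $L^2(I;H^1_0)$ to a function $U$. By (c), it converges in every admissible norm, and $\NN(U-V)\le\varepsilon$. In particular $\prim U^n$ converges in $C(I;L^q)$ for all finite $q$. Thus $U^n\to U$ in $C(I;X_{-5})$, and $U=V$ at the endpoints of $I$.

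By (b) and \eqref{dcomp}, $\EE(U^n)\to0$ in $L^1(I;H^{-2})$. By \eqref{Bweak}, $\langle Q(U^n),\Xi_x\rangle\to\langle Q(U),\Xi_x\rangle$ in $L^1(I)$ for each $\Xi\in D(A^*)\subset H_0^2$. Since $U^n$ takes values in $D(A)$, it satisfies \eqref{weak} on $I$ up to the integral of $(\EE(U^n),\Xi)$. Passing to the limit, we see that $U$ is a weak solution.

By (b), the compact set $K=\partial I\cup\bigcap_nK_n$ has Hausdorff dimension zero. Each $t\in I\setminus K$ has a neighbourhood disjoint from some $K_n$. By (a), $U=U^n$ is a strong solution on that neighbourhood, so it is classical near $t$ by Proposition \ref{local}(ii). \qed

\subsection{Proof of Theorem \ref{thmA}}
Let $V$ be the strong solution with datum $U_0$. By Proposition \ref{local}(ii), $V(T_0)\in D(A)$. Take any $U_*\in D(A)$ and let $T_*=(T_0+T_1)/2$. We apply Theorem \ref{thmH} on $[T_0,T_*]$ to the affine path from $V(T_0)$ to $U_*$, and on $[T_*,T_1]$ to the affine path from $U_*$ to $0$. We precede these two solutions by $V$ on $[0,T_0]$ and continue them by $0$ on $[T_1,\infty)$. The values match at the junctions, so the result is a global weak solution, and it satisfies (i)--(iii). Different choices of $U_*$ give different solutions. \qed

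\section{Uniqueness of weak solutions}\label{S4}

In this section \eqref{H2} is not assumed. We write $[\,\cdot\,]_\gamma$ for the H\"older seminorm on $[0,L]$.

\subsection{Estimates for the resolvent}
For $k\ge1$, let $\Pi_k=(\Id-k^{-5}A)^{-1}$. This operator smooths at the scale $1/k$ and commutes with the linear flow.

\begin{lemma}\label{res}
Let $0<\gamma<1$. With constants independent of $k\ge1$,
\begin{align}
\|\Pi_kf\|_{H^j}&\le Ck^j\|f\|,&&f\in X_0,\ 0\le j\le5,\label{r1}\\
k^2\|f-\Pi_kf\|+\|\Pi_kf\|_{H^2}&\le C\|f\|_{H^2},&&f\in H^2_0,\label{r2}\\
\|\partial_x^j\Pi_k^*M\Pi_kZ\|_{L^\infty}&\le Ck^{j+1-\gamma}[\prim Z]_\gamma,&&Z\in X_0,\ j=1,2 .\label{r3}
\end{align}
Estimates \eqref{r1} and \eqref{r2} also hold for $\Pi_k^*$.
\end{lemma}

\begin{proof}
The operator $\Pi_k$ is a contraction, and $\|A\Pi_kf\|=k^5\|\Pi_kf-f\|\le2k^5\|f\|$. Interpolation gives \eqref{r1}.

Let $f\in H^2_0$. Multiply $f$ by a cutoff which vanishes within distance $L/(8k)$ of the endpoints and equals $1$ beyond distance $L/(4k)$. Then mollify with an even kernel of width $L/(16k)$. By Poincar\'e's inequality in the two boundary layers, the resulting $f_k\in C_c^\infty(0,L)$ satisfies
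\[
k^2\|f-f_k\|+\|f_k\|_{H^2}+k^{-3}\|f_k\|_{H^5}\le C\|f\|_{H^2}.
\]
Since $\Pi_kf-f_k=\Pi_k(f-f_k+k^{-5}Af_k)$, estimate \eqref{r2} follows from \eqref{r1}. Both arguments apply equally to $A^*$.

To prove \eqref{r3}, fix $x_0\in[0,L]$ and let
\[
w(x)=\exp\Big(-\varepsilon_1\sqrt{1+k^2(x-x_0)^2}\Big),\qquad0<\varepsilon_1\le1 .
\]
Then $|\partial_x^i(w^{\pm1})|\le C\varepsilon_1k^iw^{\pm1}$ for $1\le i\le5$. Multiplication by $w^{\pm1}$ preserves $D(A)$ and $D(A^*)$, because $(wV)_{xx}=wV_{xx}$ wherever $V=V_x=0$. The function $V=w\Pi_kf$ satisfies
\[
V=\Pi_k\big(wf+k^{-5}(wAw^{-1}-A)V\big).
\]
Put $N_k=\sum_{j=0}^5k^{-j}\|\partial_x^jV\|$. By \eqref{r1} and Leibniz's rule, $N_k\le C\|wf\|+C\varepsilon_1N_k$. We fix $\varepsilon_1$ small enough, independently of $k$ and $x_0$, to absorb the last term. The same argument applies to $w^{-1}$ and to $A^*$, and we obtain
\begin{equation}\label{weighted}
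\|w^{\pm1}\partial_x^j\Pi_kf\|+\|w^{\pm1}\partial_x^j\Pi_k^*f\|\le Ck^j\|w^{\pm1}f\|,\qquad0\le j\le5 .
\end{equation}

Let $\Psi=\prim Z-\prim Z(x_0)$. For $f\in X_0$,
\[
|(\Pi_kZ,f)|=|(\Psi,\partial_x\Pi_k^*f)|\le Ck\|w\Psi\|\,\|w^{-1}f\| .
\]
Hence $\|w\Pi_kZ\|\le Ck\|w\Psi\|\le Ck^{1/2-\gamma}[\prim Z]_\gamma$. By \eqref{weighted} again, $\Xi=\Pi_k^*M\Pi_kZ$ satisfies
\[
\|w\partial_x^j\Xi\|\le Ck^{j+1/2-\gamma}[\prim Z]_\gamma,\qquad 0\le j\le5 .
\]
On an interval of length $\min\{L,1/k\}$ containing $x_0$ we have $w\ge e^{-2}$. Sobolev's inequality on that interval gives
\[
|\partial_x^j\Xi(x_0)|\le C\big(k^{1/2}\|w\partial_x^j\Xi\|+k^{-1/2}\|w\partial_x^{j+1}\Xi\|\big),
\]
and \eqref{r3} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thmB}}
After decreasing $\gamma$, we may assume that $\gamma\le1/4$ and $\prim U\in L^\infty(0,T;C^{2\gamma})$. Let $V$ be the strong solution with datum $U_0$, and let $Z=U-V$. In Steps 1 to 3, all time norms are taken on $[0,\tau]$, where $\tau<\min\{T,T_{\max}\}$, and constants are independent of $\tau$ and $k$. Set
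\begin{gather*}
m=\|Z_x\|_{L^2X_0}+\|Z\|_{L^4X_0},\qquad\mu=\operatorname*{ess\,sup}_{t\le\tau}\,[\prim Z(t)]_\gamma,\\
\nu=\|V\|_{L^8L^\infty}+\|V_x\|_{L^{8/3}L^\infty}.
\end{gather*}
Since $[\prim V]_{1/2}\le\|V\|$, the function $\prim Z$ is essentially bounded in $C^{2\gamma}$. The identity $\|Z\|^2=-(\prim Z,Z_x)$ then shows that $m$ is finite.

By \eqref{emb}, $\nu\to0$ as $\tau\to0$. The same is true of $\mu$. Indeed, $Z(t)\to0$ in $X_{-5}$, hence in distributions, as $t\to0$, and the embedding $C^{2\gamma}\subset C^\gamma$ is compact.

\medskip\noindent\textbf{Step 1: \emph{The regularized energy estimate.}}
Let
\[
F=Q(Z)+2B(V,Z),\qquad Z_k=\Pi_kZ,\qquad\Xi_k=\Pi_k^*MZ_k .
\]
We subtract the identities \eqref{weak} for $U$ and $V$ and take $\Xi=\Pi_k^*f$. This shows that $Z_k\in W^{1,1}(0,\tau;X_0)\cap L^2(0,\tau;D(A))$, that $Z_k(0)=0$, and that
\[
(\partial_tZ_k,f)=(AZ_k,f)+\langle F,\partial_x\Pi_k^*f\rangle\qquad\text{for all }f\in X_0 .
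\]
With $f=MZ_k$ and $y_k=\|Z_k\|_{Y([0,\tau])}$, Lemma \ref{lyap} gives
\begin{equation}\label{yk}
y_k^2\le C\int_0^\tau|\langle F,\partial_x\Xi_k\rangle|\,dt .
\end{equation}
By \eqref{r1} and \eqref{r2}, $\|\Xi_k\|_{Y([0,\tau])}\le Cy_k$ and $\|\Xi_k\|_{L^\infty H^j}\le Ck^jy_k$. Interpolating in time and using \eqref{emb}, we find
\begin{equation}\label{Xi}
\|\partial_x\Xi_k\|_{L^8X_0}+\|\partial_x^2\Xi_k\|_{L^{8/3}X_0}\le Ck^{1/2}y_k .
\end{equation}

\medskip\noindent\textbf{Step 2: \emph{The nonlinear terms.}}
We bound the right-hand side of \eqref{yk} by means of \eqref{Bweak}. By \eqref{r3} and Poincar\'e's inequality,
\[
\iint(|Z|^2+|Z_x|^2)|\partial_x\Xi_k|\le Ck^{2-\gamma}\mu m^2 .
\]
Extend $Z$ by zero outside $[0,L]$ and let $Z^\flat(x)=k\int_x^{x+1/k}Z\,dy$. Then $|Z^\flat|\le k^{1-\gamma}\mu$ and $\|Z-Z^\flat\|\le k^{-1}\|Z_x\|$. We estimate $\partial_x^2\Xi_k$ in $L^2X_0$ against $Z^\flat$, and by \eqref{r3} against $Z-Z^\flat$. This gives
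\[
\iint|Z||Z_x||\partial_x^2\Xi_k|\le Ck^{1-\gamma}\mu m\,y_k+Ck^{2-\gamma}\mu m^2 .
\]
For the terms containing $V$, H\"older's and Poincar\'e's inequalities give
\begin{align*}
\iint(|V||Z|+|V_x||Z_x|)|\partial_x\Xi_k|&\le C\|V_x\|_{L^{8/3}L^\infty}\|Z_x\|_{L^2X_0}\|\partial_x\Xi_k\|_{L^8X_0},\\
\iint|V||Z_x||\partial_x^2\Xi_k|&\le\|V\|_{L^8L^\infty}\|Z_x\|_{L^2X_0}\|\partial_x^2\Xi_k\|_{L^{8/3}X_0},\\
\iint|V_x||Z||\partial_x^2\Xi_k|&\le\|V_x\|_{L^{8/3}L^\infty}\|Z\|_{L^4X_0}\|\partial_x^2\Xi_k\|_{L^{8/3}X_0}.
\end{align*}
By \eqref{Xi}, each of these is at most $Ck^{1/2}\nu m\,y_k$. Returning to \eqref{yk} and using Young's inequality, we obtain
\begin{equation}\label{ykfinal}
k^{-1}y_k\le Ck^{-\gamma/2}\big(\mu^{1/2}+\mu+\nu\big)m .
\end{equation}

\medskip\noindent\textbf{Step 3: \emph{Summation over the scales.}}
Let $k$ run through $1,2,4,\dots$, and put $\Delta_k=Z_{2k}-Z_k$. Then $Z=Z_1+\sum_k\Delta_k$ in $L^2X_0$. The resolvent identity gives $\Delta_k=\frac{31}{32}(\Id-\Pi_k)Z_{2k}$, so that $\|\Delta_k\|_{L^2X_0}\le Ck^{-2}y_{2k}$ by \eqref{r2}. We interpolate this with $\|\Delta_k\|_{Y([0,\tau])}\le y_k+y_{2k}$ and get
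\[
\|\partial_x\Delta_k\|_{L^2X_0}+\|\Delta_k\|_{L^4X_0}\le Ck^{-1}(y_k+y_{2k}).
\]
The same two norms of $Z_1$ are at most $Cy_1$. By \eqref{ykfinal},
\[
m\le C\sum_kk^{-1}y_k\le C\big(\mu^{1/2}+\mu+\nu\big)m .
\]
Hence $m=0$ for small $\tau$. The argument can be restarted at any time at which $U=V$, and both functions are continuous in $X_{-5}$. Therefore $U=V$ on $[0,T]\cap[0,T_{\max})$.

\medskip\noindent\textbf{Step 4: \emph{The strong solution reaches time $T$.}}
Suppose that $T_{\max}\le T$. Then $U$ is classical on $(0,T_{\max})$, and $\Phi=\prim U$ is bounded in $C^\gamma$ there. Given $\delta\in(0,1)$, mollification at a fixed small scale gives $\Phi=\Phi^\flat+\Phi^\sharp$, with $\|\Phi^\flat\|_{C^3}\le C_\delta$ and $\|\Phi^\sharp\|_{L^\infty}\le\delta$ uniformly in time. The Gagliardo--Nirenberg inequalities
\[
\|\Phi_x^\sharp\|_{L^6}^6\le C\|\Phi^\sharp\|_{L^\infty}^4\|\Phi^\sharp\|_{H^3}^2,\qquad\|\Phi_{xx}^\sharp\|_{L^3}^3\le C\|\Phi^\sharp\|_{L^\infty}\|\Phi^\sharp\|_{H^3}^2
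\]
then yield $\|U\|_{L^6}^6+\|U_x\|_{L^3}^3\le C\delta\|U\|_{H^2}^2+C_\delta$. On the other hand, by Young's inequality,
\[
|(Q(U),(MU)_x)|\le\frac{c_0}2\|U\|_{H^2}^2+C\big(1+\|U\|_{L^6}^6+\|U_x\|_{L^3}^3\big).
\]
For small $\delta$, inequality \eqref{energy} with $f=0$ and $F=-Q(U)$ shows that $\frac d{dt}(U,MU)$ is bounded from above. Thus $\|U(t)\|$ stays bounded as $t\to T_{\max}$, which contradicts Proposition \ref{local}(i).

Finally, a weak solution with bounded energy satisfies \eqref{holder} with $\gamma=1/2$. \qed

\section{Further comments and open problems}\label{S5}

The threshold found here also decides whether the feedback stabilizes the system locally. For classical solutions, $|(Q(U),(MU)_x)|\le C\|U\|\|U\|_{H^2}^2$, so \eqref{energy} gives
\[
\frac12\frac d{dt}(U,MU)\le-\big(c_0-C\|U\|\big)\|U\|_{H^2}^2 .
\]
Strong solutions with small data in $X_0$ are therefore global and decay exponentially, for every $L$ and with a single damping. By Theorem \ref{thmB}, the same holds for every global weak solution with small data that satisfies \eqref{holder} on bounded time intervals. Below the threshold this fails under \eqref{H2}. Applying Theorem \ref{thmH} on the intervals $[n,n+1]$ to the path $tU_*$, with $0\ne U_*\in D(A)$, produces a global weak solution that starts from rest and satisfies $\int_n^{n+1}E(t)\,dt\to\infty$.

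\medskip\noindent$\bullet$ \textit{\textbf{The endpoint}}

\smallskip
The primitives of our wave packets have size $\rho\lambda^{-1/2}$, which the construction does not keep bounded. On the other side, the summation in Step 3 of Section \ref{S4} needs a quantitative modulus of continuity.

\begin{question}
Is a weak solution strong as soon as $\prim U$ is continuous, or merely bounded?
\end{question}

\noindent$\bullet$ \textit{\textbf{Other scales of spaces}}

\smallskip
By Sobolev embedding, Theorem \ref{thmB} gives uniqueness in $L^\infty_tH^s_x$ for $s>-1/2$. Under \eqref{H2}, Theorem \ref{thmH} gives non-uniqueness in $C_tH^{-1}_x$, and in $L^p_tL^\infty_x$ for $p<4$.

\begin{question}
Where is the threshold in the Sobolev scale? Are weak solutions unique in $L^4_tL^\infty_x$?
\end{question}

\noindent$\bullet$ \textit{\textbf{Degenerate coefficients}}

\smallskip
When \eqref{H2} fails, the vectors $e_\pm$ are linearly dependent, and the packets of Lemma \ref{wave} no longer reach both equations.

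\begin{question}
Does Theorem \ref{thmA} remain true when $a_2\neq0$ and $a_4=2a_3>0$?
\end{question}

\end{document}
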